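# Short Proofs of Minimax Regret for Stochastic Shortest Path with Sparse Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jafarnia-Jahromi, Rahul Jain and Luo (2021) proved a regret theorem for a generic template of Stochastic Shortest Path (SSP) algorithms, and derived from it minimax bounds for a model-free and a model-based algorithm with sparse updates. We give short, self-contained proofs of all three results. The template theorem follows from one product martingale and a one-line induction. For the two algorithms, no finite-horizon approximation is needed: by Hölder's inequality, a suitable potential contracts at every step as if the problem were discounted. The algorithms and their parameters are unchanged, and the lower-order term of the model-free bound improves by a factor of $\sqrt S$.

## 1 Introduction

In online SSP, a learner must reach a goal state $K$ times in an unknown environment with $S$ states and $A$ actions. If the optimal expected cost from every state is at most $B_\star$, the minimax regret is of order $B_\star\sqrt{SAK}$ up to logarithms (Cohen et al., 2020, 2021; Tarbouriech et al., 2021).

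Chen et al. (2021) showed that this rate is attainable while changing one value estimate at a time, and only rarely. The difficulty is that stale estimates inflate errors by a factor $1+1/H$ at each step, where $H$ is about $B_\star/c_{\min}$, and SSP has neither a horizon nor a discount to stop this growth. We reprove their main results.

- Section 3 proves their template theorem (their Theorem 1), with explicit constants.
- Section 4 proves that LCB-Advantage-SSP has regret $\tilde O(B_\star\sqrt{SAK}+B_\star^5S^{3/2}A/c_{\min}^4)$. Their Theorem 3 has $S^2$ in place of $S^{3/2}$.
- Section 5 proves that SVI-SSP, given $B\ge B_\star$, has regret $\tilde O(B_\star\sqrt{SAK}+BS^2A)$ (their Theorem 5).

We do not revisit their parameter-free variants or their reduction from zero costs to positive costs.

**Techniques.** There are two ideas. The first is to multiply ratios instead of adding martingale differences. The logarithm of the product telescopes along the trajectory, which bounds the regret without any variance estimate (Lemma 1). The same device controls drift, variance and staleness in a single inequality (Lemma 2).

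The second is to measure the error of an estimate $V$ by $(V^\star-V)^{1+\eta}/(V^\star)^\eta$. Positive costs make this potential contract faster than staleness inflates it (Lemma 3). A small $\eta$ replaces the finite-horizon approximation. The choice $\eta=1$ replaces the weighted $H$-level recursion and the decomposition over accuracies in the original model-free proof.

**Related Work.** The closest simplification is by Dann et al. (2023). They already avoid the higher-moment recursion that Chen et al. took from Zhang et al. (2021). However, their algorithm knows the costs and updates at every step, so staleness does not arise. Tarbouriech et al. (2021) and Xu et al. (2026) obtain the model-based rate with full planning. Lee and Oh (2025) absorb variances into a quadratic function of the value in finite-horizon problems, and Lemma 2 uses a multiplicative form of that idea.

Several other ingredients are borrowed:

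- Product martingales go back to Ville (1939); see also Waudby-Smith and Ramdas (2024).
- The induction in Theorem 1 is the value-iteration estimate of Lincoln and Rantzer (2006). Bonet (2007) gives related rates for SSP.
- Unrolling Property 2 follows Chen et al., and the stage counting follows Zhang et al. (2020).
- Comparing estimates and their variances with those of $V^\star$ follows Azar et al. (2017).

## 2 Preliminaries

Let $\mathcal S$ be the set of non-goal states, $g$ the goal, $\mathcal S^+=\mathcal S\cup\{g\}$ and $S=|\mathcal S^+|\ge2$. Playing $a$ in $s$ produces a random cost in $[c_{\min},1]$ with mean $c(s,a)$, and a next state with law $P_{s,a}$. Episodes run from $s_{\rm init}$ to $g$. We write $PX$ and $\mathbb V(P,X)$ for the mean and variance of $X$ under $P$.

**Bellman Optimality Equation.** A proper policy is assumed to exist. The optimal values satisfy $Q^\star(s,a)=c(s,a)+P_{s,a}V^\star$ and $V^\star(s)=\min_aQ^\star(s,a)$ (Bertsekas and Tsitsiklis, 1991). All value functions vanish at $g$. As in the analysis of Chen et al., $c_{\min}>0$ and $B_\star=\max_sV^\star(s)\ge1$.

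**Learning Objective.** Number the steps consecutively across episodes. Step $t$ consists of $(s_t,a_t,c_t,s_t')$, and $s_{t+1}=s_t'$ unless $s_t'=g$, in which case $s_{t+1}=s_{\rm init}$. Let $T$ be any finite time not beyond the end of episode $K$. Unlabelled sums run over $t\le T$. Put
$$P_t=P_{s_t,a_t},\qquad \gamma_t=Q^\star(s_t,a_t)-V^\star(s_t),\qquad G=\sum\gamma_t,\qquad C=\sum c_t\ge c_{\min}T,$$
and $R=C-KV^\star(s_{\rm init})$. The regret $R_K$ is the final value of $R$. Our high-probability bounds hold for all $T$ simultaneously, so termination is not presupposed.

**Other Notations.** The symbol $\lesssim$ hides factors polylogarithmic in $T$, $1/\delta$ and the problem parameters. The empirical mean and variance over an index set $J$ are $\operatorname{avg}_J$ and $\operatorname{var}_J$. The least power of two that is at least $x$ is $\lceil x\rceil_2$.

**Two Basic Facts.** If $Y_t:\mathcal S^+\to[0,U]$ is non-increasing in $t$ and $Y_t(g)=0$, then
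$$\sum Y_t(s_t')\le\sum Y_t(s_t)+SU.\tag{1}$$
To see this, sum the inequality $Y_t(s_t')\le Y_{t+1}(s_{t+1})+\sum_{s\in\mathcal S}(Y_t-Y_{t+1})(s)$.

Next, let $Z_t>0$ be revealed at step $t$ and have conditional mean $z_t$. Then $\prod Z_t/z_t$ is a nonnegative martingale of mean one. By Ville's inequality it never exceeds $1/\delta$, with probability at least $1-\delta$. On that event,
$$\sum\ln Z_t\le\sum\ln z_t+\ln(1/\delta).\tag{2}$$

## 3 Product Martingales and a Contracting Potential

**Algorithm 1 (template).** Start from $Q=0$. At step $t$, play $a_t\in\arg\min_aQ(s_t,a)$, observe $c_t$ and $s_t'$, and update $Q$.

Let $Q_t$ be the table at the start of step $t$. Put $V_t(s)=\min_aQ_t(s,a)$ and $\Delta_t=(V^\star-V_t)_+$. Note that $Q_t(s_t,a_t)=V_t(s_t)$.

### 3.1 The template theorem

Let $V_0^\star=0$, $Q_h^\star(s,a)=c(s,a)+P_{s,a}V_{h-1}^\star$ and $V_h^\star(s)=\min_aQ_h^\star(s,a)$. Chen et al. make two hypotheses.

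**Property 1 (Optimism).** $0\le Q_t\le Q^\star$ for all $t$.

**Property 2 (Recursion).** There are $\xi_H>0$ and an absolute constant $d>0$ such that, for $(\mathring Q,\mathring V)$ equal to $(Q^\star,V^\star)$ or to $(Q_h^\star,V_{h-1}^\star)$ with $1\le h\le H$,
$$\sum\big(\mathring Q(s_t,a_t)-V_t(s_t)\big)_+\le\xi_H+\Big(1+\frac dH\Big)\sum\big(\mathring V(s_t)-V_t(s_t)\big)_+.$$

The bound $Q_t\ge0$ is implicit in their paper, where it is used at the end of the proof of Lemma 2.

**Lemma 1.** For any learner, with probability at least $1-\delta$,
$$R\le2G+\big(4B_\star+2\sqrt{B_\star C}\big)\ln(e/\delta).$$

*Proof.* Let $v=KV^\star(s_{\rm init})$, $L=2B_\star+\sqrt{B_\star v}$ and $\psi=\ln(L+V^\star)$. The variable $Z_t=L+c_t+V^\star(s_t')$ has conditional mean $z_t=L+V^\star(s_t)+\gamma_t$, and
$$\ln Z_t\ge\psi(s_t')+\frac{c_t}{L+2B_\star},\qquad \ln z_t\le\psi(s_t)+\frac{\gamma_t}{L}.$$
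Over an episode, finished or not, the terms $\psi(s_t)-\psi(s_t')$ add up to at most $\psi(s_{\rm init})-\psi(g)\le V^\star(s_{\rm init})/L$. So (2) gives $C/(L+2B_\star)\le(v+G)/L+\ln(1/\delta)$.

Since $2B_\star\le L$ and $B_\star v\le L^2$, this yields $R\le2G+2L\ln(e/\delta)$. Finally, either $R\le0$ or $v<C$. ∎

**Theorem 1.** Let $\beta\in(0,1)$ and $H\ge\frac{4B_\star}{c_{\min}}\ln\frac2\beta$. With probability at least $1-\delta$, Properties 1 and 2 imply
$$R\le2(1+de^d)\xi_H+2d\beta C+\big(4B_\star+2\sqrt{B_\star C}\big)\ln(e/\delta).$$

*Proof.* Let $D=\sum\Delta_t(s_t)$ and $D_h=\sum(V_h^\star-V_t)_+(s_t)$. The two properties give
$$G+D\le\xi_H+(1+d/H)D,\qquad D_h\le\xi_H+(1+d/H)D_{h-1},\qquad D_0=0.$$
Hence $G\le\xi_H+dD/H$ and $D_H\le e^dH\xi_H$.

If $V_{h-1}^\star\ge(1-\alpha)V^\star$ with $\alpha\in[0,1]$, then
$$Q_h^\star\ge(1-\alpha)Q^\star+\alpha c\ge\big(1-\alpha(1-c_{\min}/B_\star)\big)V^\star.$$
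By induction, $V^\star-V_H^\star\le(1-c_{\min}/B_\star)^HV^\star\le\beta B_\star$, so $D\le D_H+\beta B_\star T$. As $B_\star T/H\le C$, we get $G\le(1+de^d)\xi_H+d\beta C$. Now apply Lemma 1. ∎

### 3.2 Delayed updates without a horizon

Most of the original work goes into verifying Property 2. We replace it by a deterministic fact about the update schedule. From now on, $Q_t$ is non-decreasing in $t$ and
$$0<\beta\le\frac{c_{\min}}{4B_\star K},\qquad H\ge\frac{4B_\star}{c_{\min}}\ln\frac2\beta.\tag{3}$$
Both algorithms meet these conditions. Put $\eta_0=2/\ln(2/\beta)<1$. Then
$$H\ge\frac{8B_\star}{\eta_0c_{\min}},\qquad \frac{B_\star T}{H}\le\frac C8,\qquad \beta^{-\eta_0}\le e^2.$$

Call a sequence $X_t:\mathcal S^+\to[0,B_\star]$ *admissible* if it is non-increasing in $t$, vanishes at $g$, and $X_t$ is determined before step $t$. For each $t$ the schedule will specify a probability distribution on $\{1,\dots,t\}$. Let $\bar X_t$ be the corresponding average of $X_1,\dots,X_t$.

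**Property 3 (Delay).** There is $\kappa\ge SA$ such that every admissible sequence satisfies
$$\sum P_t\bar X_t\le(1+1/H)\sum P_tX_t+\kappa B_\star.$$

We assume Property 3 for the rest of this section.

**Lemma 2.** Fix an admissible sequence $X_t$. With probability at least $1-\delta$, whenever $u_t,w_t\ge0$ satisfy $X_t(s_t)+w_t\le u_t+P_t\bar X_t$ for all $t\le T$, we have
$$\sum\Big(w_t+\frac{\mathbb V(P_t,\bar X_t)}{4B_\star}\Big)\le2\sum u_t+\frac2H\sum P_tX_t+B_\star\Big(4\kappa+6\ln\frac1\delta\Big).$$

*Proof.* Divide $X,u,w$ by $B_\star$. Let $f(x)=24-4x-x^2$ and $F=-\ln f$. On $[0,1]$ we have $19\le f\le24$ and $4\le-f'\le6$, so $\frac16\le F'\le\frac13$. Apply (2) to $f(X_t(s_t'))$, and then (1) to $F(X_t)-F(0)$:
$$\sum-\ln P_tf(X_t)\le\sum F(X_t(s_t))+S/3+\ln(1/\delta).$$

Put $r_t=P_t(\bar X_t-X_t)$ and $v_t=\mathbb V(P_t,\bar X_t)$. Since $\bar X_t\ge X_t$ and $f$ is quadratic,
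$$P_tf(X_t)\le P_tf(\bar X_t)+6r_t=f(P_t\bar X_t)-v_t+6r_t.$$
Using $\ln(a+z)\le\ln a+z/a$, and then the bounds on $F'$,
$$-\ln P_tf(X_t)\ge F(P_t\bar X_t)+\frac{v_t}{24}-\frac{r_t}3\ge F(X_t(s_t))+\frac{w_t}6-\frac{u_t}3+\frac{v_t}{24}-\frac{r_t}3.$$
Sum over $t$ and multiply by $6$. To finish, use $S\le\kappa$ and Property 3, which says $\sum r_t\le\frac1H\sum P_tX_t+\kappa$. ∎

Define the Bellman error against the delayed values, and its total:
$$\varepsilon_t=\big(c(s_t,a_t)+P_t\bar V_t-Q_t(s_t,a_t)\big)_+,\qquad E=\sum\varepsilon_t.$$
Under Property 1 we have $\varepsilon_t\le2B_\star$ and
$$\Delta_t(s_t)+\gamma_t=(Q^\star-Q_t)(s_t,a_t)\le\varepsilon_t+P_t\bar\Delta_t.\tag{4}$$
The next lemma turns (4) into a strict contraction.

**Lemma 3.** Fix $\eta\in[\eta_0,1]$, and let $\Phi_t=\Delta_t^{1+\eta}/(V^\star)^\eta$ with $\Phi_t(g)=0$. With probability at least $1-\delta$, Property 1 implies
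$$\sum\big(\Phi_t(s_t)+P_t\Phi_t\big)\lesssim H\Big(c_{\min}^{-\eta}\sum\varepsilon_t^{1+\eta}+\kappa B_\star\Big).$$

*Proof.* Let $\varphi(x,y)=x(x/y)^\eta$ for $x\ge0$ and $y>0$, with $\varphi(0,0)=0$. This is the perspective of the convex function $x^{1+\eta}$. It is therefore jointly convex and homogeneous of degree one, and hence subadditive (Radon's form of Hölder's inequality).

When $x\le y$, adding the same nonnegative amount to both arguments cannot decrease $\varphi$. Adding $\gamma_t$ and using (4),
$$\Phi_t(s_t)\le\varphi\big(\varepsilon_t+P_t\bar\Delta_t,\ c_{\min}+P_tV^\star\big)\le u_t+\varphi\big(P_t\bar\Delta_t,\ \tfrac{c_{\min}}2+P_tV^\star\big),$$
where $u_t=\varphi(\varepsilon_t,c_{\min}/2)$. The last term equals $\varphi(P_t\bar\Delta_t,P_tV^\star)$ multiplied by
$$\Big(\frac{P_tV^\star}{c_{\min}/2+P_tV^\star}\Big)^\eta\le\Big(1-\frac{c_{\min}}{3B_\star}\Big)^\eta\le1-\frac{\eta c_{\min}}{3B_\star}\le1-\frac8{3H}.$$
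Jensen's inequality gives $\varphi(P_t\bar\Delta_t,P_tV^\star)\le P_t\bar\Phi_t$. Therefore
$$\Phi_t(s_t)\le u_t+\Big(1-\frac8{3H}\Big)P_t\bar\Phi_t.\tag{5}$$

The sequence $\Phi_t$ is admissible, so Lemma 2 applies with $w_t=\frac8{3H}P_t\bar\Phi_t$. Since $\Phi_t\le\bar\Phi_t$ and $\frac83>2$, it gives $\sum P_t\bar\Phi_t\lesssim H(\sum u_t+\kappa B_\star)$. Together with (5), this proves the claim. ∎

**Theorem 2.** With probability at least $1-3\delta$, Property 1 implies
$$R\lesssim E+\kappa B_\star+\sqrt{B_\star C},\qquad W:=\sum\mathbb V(P_t,\bar\Delta_t)\lesssim B_\star(E+\kappa B_\star+\beta C).$$
Suppose also that $E\lesssim\sqrt{B_\star SAC}+M$ for all $T$, where $M\ge\kappa B_\star$ is deterministic. Then all $K$ episodes end, and $R_K=\tilde O(B_\star\sqrt{SAK}+M)$.

*Proof.* Take $\eta=\eta_0$. Considering separately the states where $\Delta_t\le\beta V^\star$ and the others shows that $\Delta_t\le\beta B_\star+e^2\Phi_t$. Also $(\varepsilon_t/c_{\min})^\eta\le\beta^{-\eta}\le e^2$. So Lemma 3 gives
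$$\frac2H\sum P_t\Delta_t\le\frac{\beta C}4+\tilde O(E+\kappa B_\star).$$
By Lemma 2 applied to (4), a bound of the same form holds for $G+W/(4B_\star)$. This bounds $W$. Lemma 1 then bounds $R$, because $C\le R+KB_\star$ gives $\beta C\le\beta R+1$.

For the last claim, substitute $C\le R+KB_\star$ into $R\lesssim\sqrt{B_\star SAC}+M$ and solve, obtaining $R\lesssim B_\star\sqrt{SAK}+M$. The hidden factor is polylogarithmic in $T$, while $c_{\min}T\le R+KB_\star$. Hence $T$ is bounded by a polynomial in the parameters, the run ends, and the factors of $\ln T$ are absorbed into $\tilde O$. ∎

### 3.3 Stages

Both algorithms split the visits to each pair $(s,a)$ into stages of lengths $\ell_1,\ell_2,\dots$, with $\ell_{j+1}\le2(\ell_1+\dots+\ell_j)$. They change $Q(s,a)$ only when one of its stages ends. At such an update, $J$ is the set of all $n$ times at which the pair has been visited, and $\hat c,\hat P$ are the empirical cost and transition law over $J$.

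Call step $t$ *late* if $(s_t,a_t)$ has been updated before step $t$, and write $\sum'$ for sums over late steps. A subscript $t$ on a quantity computed at an update, as in $J_t,n_t,\hat c_t,\hat P_t$, refers to the latest such update.

At most $\kappa:=\ell_1SA$ steps are not late. For these we set $\bar X_t=X_t$, and under Property 1 they contribute at most $2\kappa B_\star$ to $E$.

If a late step is the $k$-th visit to its pair, then $n_t\ge k/3$. So the terms $1/n_t$ of one pair add up to at most $3(1+\ln T)$. Hence, for all $x_t\ge0$,
$${\sum}'\frac1{n_t}\lesssim SA,\qquad{\sum}'\operatorname{avg}_{J_t}x\lesssim\sum x_t.\tag{6}$$
The leading term of both regret bounds comes from $\zeta_t=\sqrt{(\hat c_t+\mathbb V(\hat P_t,V^\star))/n_t}$.

**Lemma 4.** With probability at least $1-3\delta$, we have $\sum'\zeta_t\lesssim\sqrt{B_\star SAC}+\kappa B_\star$, and every update satisfies
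$$|\hat c-c(s,a)|\le\sqrt{\hat c\iota/n}+\iota/n\qquad\text{for all }\iota\ge20\ln(2SAn/\delta).\tag{7}$$

*Proof.* For each pair, apply the empirical Bernstein inequality (Lemma 5, Appendix A) at level $\delta/(SA)$ to the costs and to the variables $(V^\star(s')-P_{s,a}V^\star)^2/B_\star^2$. This gives (7), and at late steps
$$c(s_t,a_t)\lesssim\hat c_t+1/n_t,\qquad\mathbb V(\hat P_t,V^\star)\lesssim\mathbb V(P_t,V^\star)+B_\star^2/n_t.$$
By (6), $\sum'\hat c_t\lesssim C$, and so $\sum c(s_t,a_t)\lesssim C+\kappa$. Lemma 2 with $X_t=V^\star$, $u_t=c(s_t,a_t)$ and $w_t=0$ then gives $\sum\mathbb V(P_t,V^\star)\lesssim B_\star C+\kappa B_\star^2$. Conclude by Cauchy–Schwarz and (6). ∎

It remains, for each algorithm, to check Properties 1 and 3 and to bound $E$.

## 4 The Model-free Algorithm: LCB-Advantage-SSP

**Algorithm 2** (Chen et al., 2021). The stage lengths are $\ell_1=H$ and $\ell_{j+1}=\lfloor(1+1/H)\ell_j\rfloor$. The algorithm keeps a reference function $V^{\rm ref}$, initially $0$, and a scale $B$, initially $1$. Step $l$ produces the samples
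$$x_l=V_l^{\rm ref}(s_l'),\qquad y_l=V_l(s_l')-V_l^{\rm ref}(s_l'),$$
where $V_l^{\rm ref}$ and $B_l$ denote values at the start of that step. When a stage $I\subseteq J$ of $m$ visits to $(s,a)$ ends, put $\iota=256\ln^6(4SAB_\star^8n^5/\delta)$ and
$$b'=2B\sqrt{\frac\iota m}+\sqrt{\frac{\hat c\iota}n}+\frac\iota n,\qquad b=\sqrt{\frac{\iota\operatorname{var}_Jx}n}+\sqrt{\frac{\iota\operatorname{var}_Iy}m}+\Big(\frac{4B}n+\frac{3B}m\Big)\iota+\sqrt{\frac{\hat c\iota}n}.$$
Then set
$$Q(s,a)\leftarrow\max\big\{Q(s,a),\ \hat c+\operatorname{avg}_I(x+y)-b',\ \hat c+\operatorname{avg}_Jx+\operatorname{avg}_Iy-b\big\}.$$
If now $V(s)>B$, set $B\leftarrow2V(s)$. At the end of any step, if the number of visits to $s_t$ is a power of two not exceeding $\theta^\star$, set $V^{\rm ref}(s_t)\leftarrow V(s_t)$.

**Theorem 3.** Let $\beta=c_{\min}/(2B_\star^2SAK)$, $H=\lceil\frac{4B_\star}{c_{\min}}\ln\frac2\beta+1\rceil_2$ and $Z_0=B_\star^2H^3SA$. Let $\theta^\star$ be a power of two equal to $Z_0/c_{\min}^2$ up to logarithmic factors, as in Chen et al. With probability at least $1-11\delta$,
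$$R_K=\tilde O\big(B_\star\sqrt{SAK}+B_\star^5S^{3/2}A/c_{\min}^4\big).$$

*Proof.* **Delay.** For late $t$, let $\bar X_t=\operatorname{avg}_{l\in I_t}X_l$. A visit in stage $j$ is used at most $\ell_{j+1}$ times, each time with weight $1/\ell_j$. Each pair has $\tilde O(H)$ stages, since $\ell_{j+1}\ge(1+\frac1{2H})\ell_j$. So for all $z_t\ge0$,
$${\sum}'\operatorname{avg}_{I_t}z\le\Big(1+\frac1H\Big)\sum z_t,\qquad{\sum}'\frac1{m_t}\lesssim HSA.\tag{8}$$
Taking $z_t=P_tX_t$ gives Property 3 with $\kappa=HSA$.

**Optimism.** We always have $0\le V_l^{\rm ref}\le V_l\le B_l$. For each pair and each $\lambda\in\{1,2,4,\dots\}$ below $4B_\star$, multiply the samples by the predictable factor $\mathbb I\{B_l\le\lambda\}/\lambda$, which places them in $[0,1]$.

Apply Lemma 5 to the rescaled $x$ over all visits, at level $\delta/(8B_\star SA)$. Apply it also to the rescaled $y$ and $x+y$ within stage $j$, at level $\delta/(8B_\star SAj^2)$. The total failure probability is at most $3\delta$, and the logarithmic factors are at most $20\ln(16B_\star SAn^3/\delta)\le\iota$.

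Consider an update of $(s,a)$ before which $Q\le Q^\star$, and write $P=P_{s,a}$. Then $B\le2B_\star$, and choosing $\lambda\in[B,2B)$ gives
$$\begin{aligned}
|\operatorname{avg}_J(x_l-PV_l^{\rm ref})|&\le\sqrt{\iota\operatorname{var}_J(x)/n}+2B\iota/n,\\
|\operatorname{avg}_I(y_l-PV_l+PV_l^{\rm ref})|&\le\sqrt{\iota\operatorname{var}_I(y)/m}+2B\iota/m,\\
|\operatorname{avg}_I(x_l+y_l-PV_l)|&\le\min\{B,\ \tfrac B2\sqrt{\iota/m}+2B\iota/m\}\le2B\sqrt{\iota/m}.
\end{aligned}$$
Let
$$q=c(s,a)+\operatorname{avg}_IPV_l\le Q^\star(s,a),\qquad\rho=\operatorname{avg}_IPV_l^{\rm ref}-\operatorname{avg}_JPV_l^{\rm ref}.$$
Here $\rho\ge0$, because $V^{\rm ref}$ is non-decreasing and $I$ is a final segment of $J$. By the three bounds above and (7), the two new candidates for $Q(s,a)$ lie in $[q-2b',q]$ and $[q-\rho-2b,q-\rho]$. Property 1 follows by induction, and at late steps
$$\varepsilon_t\le\min\{2b_t',\ 2b_t+\rho_t\}.\tag{9}$$

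**Accuracy of the reference.** By (8) and the first bound in (9), $\sum\varepsilon_t^2\lesssim B_\star^2HSA$. Lemma 3 with $\eta=1$ now gives
$$Z:=\sum\Delta_t(s_t)^2\le B_\star\sum\Phi_t(s_t)\lesssim B_\star^3H^2SA/c_{\min}\le Z_0.$$

Let $\Gamma_t=(V^\star-V_t^{\rm ref})_+$. Let $Y_t(s)=\Gamma_t(s)$ if $s$ has had fewer than $\theta^\star$ visits before step $t$, and $Y_t(s)=0$ otherwise. Both sequences are admissible.

Fix $s$, and let $d_1\ge d_2\ge\cdots$ be the values of $\Delta_t(s)$ at its successive visits. At the $k$-th visit, the rule for $V^{\rm ref}$ gives $\Gamma_t(s)\le d_{\lceil k/2\rceil}$ if $k\le\theta^\star$. If $k>\theta^\star$, it gives $\Gamma_t(s)^2\le d_{\theta^\star}^2\le Z/\theta^\star\lesssim c_{\min}^2$.

Thus $\sum Y_t(s_t)^2\le2Z$, and this sum has at most $S\theta^\star$ nonzero terms. By Cauchy–Schwarz and (1),
$$\sum Y_t(s_t')\lesssim M:=\sqrt S\,Z_0/c_{\min},\qquad\sum\Gamma_t(s_t')^2\lesssim Z_0+c_{\min}C.\tag{10}$$

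**Total error.** From step $l$ on, $V^{\rm ref}$ grows by at most $Y_l$, so $\rho_t\le\operatorname{avg}_{l\in J_t}P_lY_l$. Use (6), then Lemma 5 for the sequence $Y_t(s_t')/B_\star$, and then (10). This gives $\sum'\rho_t\lesssim\sum P_tY_t\lesssim M$.

Next put $z_l=\Gamma_l(s_l')^2$. Then $x_l=V^\star(s_l')-\sqrt{z_l}$ and $0\le y_l\le\sqrt{z_l}$, so
$$b_t\lesssim\zeta_t+\sqrt{(\operatorname{avg}_{J_t}z+\operatorname{avg}_{I_t}z)/m_t}+B_\star/m_t.$$
Lemma 4, Cauchy–Schwarz, (6), (8) and (10) yield
$${\sum}'b_t\lesssim\sqrt{B_\star SAC}+B_\star HSA+\sqrt{HSA(Z_0+c_{\min}C)}\lesssim\sqrt{B_\star SAC}+M,$$
where we used $H\lesssim B_\star/c_{\min}$. By (9), $E\lesssim\sqrt{B_\star SAC}+M$, and Theorem 2 finishes the proof.

The failure probabilities are $3\delta$ each for Theorem 2, Lemma 4 and optimism, and $\delta$ each for the bounds on $Z$ and $\sum P_tY_t$. ∎

## 5 The Model-based Algorithm: SVI-SSP

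**Algorithm 3** (Chen et al., 2021). The input includes $B\ge B_\star$. The stage lengths are $\ell_j=\lfloor\tilde\ell_j\rfloor$, where $\tilde\ell_1=1$ and $\tilde\ell_{j+1}=\tilde\ell_j+\ell_j/H$. Equivalently, a stage that starts after $n$ visits has length $1+\lfloor n/H\rfloor$. When a stage of $(s,a)$ ends, put $\iota=20\ln(2SAn/\delta)$ and
$$b=\max\Big\{7\sqrt{\frac{\mathbb V(\hat P,V)\iota}n},\ \frac{49B\iota}n\Big\}+\sqrt{\frac{\hat c\iota}n},\qquad Q(s,a)\leftarrow\max\{Q(s,a),\ \hat c+\hat PV-b\}.$$

**Theorem 4.** Let $\beta=c_{\min}/(2B^2SAK)$ and $H=\lceil\frac{4B}{c_{\min}}\ln\frac2\beta+1\rceil_2$. With probability at least $1-8\delta$,
$$R_K=\tilde O\big(B_\star\sqrt{SAK}+BS^2A\big).$$

*Proof.* **Delay.** For late $t$, let $\bar X_t=X_l$, where $l=\max J_t$ is the time of the latest update. Fix a pair, and let $x_1\ge x_2\ge\cdots$ be the values of $P_tX_t$ at its visits. At the $k$-th visit, $P_t\bar X_t=x_{n(k)}$ for an index $n(k)\le k$ with $k\le1+(1+1/H)n(k)$. So for each $r\ge1$,
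$$\#\{k:n(k)\le r\}\le1+(1+1/H)r.$$
The sequence $(x_k)$ is a nonnegative combination of the indicators $\mathbb I\{k\le r\}$, with total weight $x_1\le B_\star$. Hence $\sum_kx_{n(k)}\le B_\star+(1+1/H)\sum_kx_k$. Summing over pairs gives Property 3 with $\kappa=SA$.

**Optimism.** Write $P=P_{s,a}$. By Lemma 5, with probability at least $1-\delta$ every update satisfies
$$|(\hat P-P)V^\star|\le\sqrt{\mathbb V(\hat P,V^\star)\iota/n}+B\iota/n.\tag{11}$$
Suppose that $\Delta=V^\star-V\ge0$ before an update. Then $\mathbb V(\hat P,\Delta)\le B\hat P\Delta$. The triangle inequality for standard deviations and AM–GM give
$$\sqrt{\mathbb V(\hat P,V^\star)\iota/n}\le\sqrt{\mathbb V(\hat P,V)\iota/n}+\hat P\Delta+B\iota/n.$$
Since $\hat PV=\hat PV^\star-\hat P\Delta$, (7) and (11) imply
$$\hat c+\hat PV\le Q^\star(s,a)+\sqrt{\hat c\iota/n}+\sqrt{\mathbb V(\hat P,V)\iota/n}+3B\iota/n\le Q^\star(s,a)+b.$$
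Property 1 follows by induction.

**Total error.** Apply Lemma 5 to the indicator of each next state. With probability at least $1-\delta$, every update satisfies $|\hat P(s')-P(s')|\lesssim\sqrt{P(s')/n}+1/n$ and $\hat P(s')\lesssim P(s')+1/n$ for all $s'$. For every $X:\mathcal S^+\to[0,B_\star]$, centering at $PX$ and using Cauchy–Schwarz then gives
$$|(\hat P-P)X|\lesssim\sqrt{\frac{S\,\mathbb V(P,X)}n}+\frac{SB_\star}n,\qquad\mathbb V(\hat P,X)\lesssim\mathbb V(P,X)+\frac{SB_\star^2}n.$$

At a late step, $\varepsilon_t\le b_t+|c(s_t,a_t)-\hat c_t|+|(P_t-\hat P_t)\bar V_t|$. Write $\bar V_t=V^\star-\bar\Delta_t$, both in the last term and inside $b_t$. By (7), (11) and the bounds just obtained,
$$\varepsilon_t\lesssim\zeta_t+\sqrt{S\,\mathbb V(P_t,\bar\Delta_t)/n_t}+SB/n_t.$$
Sum this using Lemma 4, Cauchy–Schwarz and (6). Then insert the bound on $W$ from Theorem 2, noting that $\beta S\le1$:
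$$E\lesssim\sqrt{B_\star SAC}+BS^2A+\sqrt{S^2AW}\lesssim\sqrt{B_\star SAC}+BS^2A+\sqrt{B_\star S^2AE}.$$
Hence $E\lesssim\sqrt{B_\star SAC}+BS^2A$, and Theorem 2 finishes the proof.

The failure probabilities are $3\delta$ each for Theorem 2 and Lemma 4, and $\delta$ for each of the two applications of Lemma 5 above. ∎

## Appendix A: Concentration Inequality

The following is a martingale form of the standard empirical Bernstein inequality (Maurer and Pontil, 2009). We include a proof so that its constants can be checked against the algorithms. It rests on the elementary inequality used by Cesa-Bianchi et al. (2007). When the lemma is applied along visits to a pair, a sequence that stops is continued by zeros.

**Lemma 5.** Let $x_1,x_2,\ldots\in[0,1]$ be adapted, with conditional means $\mu_1,\mu_2,\dots$. Let $\hat x,\hat\mu$ be the averages of the first $n$ terms, let $\hat\sigma^2$ be the empirical variance of $x_1,\dots,x_n$, and put $\iota=20\ln(2n/\delta)$. With probability at least $1-\delta$, for all $n$,
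$$|\hat x-\hat\mu|\le\sqrt{\hat\sigma^2\iota/n}+\iota/n.$$
Since $\hat\sigma^2\le\hat x$, AM–GM then gives $\hat x\le2\hat\mu+3\iota/n$ and $\hat\mu\le2\hat x+3\iota/n$.

*Proof.* Fix $n$ and put $L=\iota/4$. Fix a sign, a center $z\in\{1/n,2/n,\dots,1\}$ and $k\in\{2,\dots,n+2\}$. Let $y_i=\pm(x_i-z)/k$, with conditional mean $\nu_i$.

For $|y|\le\frac12$ we have $e^{y-y^2}\le1+y$, and also $1+\nu_i\le e^{\nu_i}$. Hence $\mathbb E\exp\sum_{i\le n}(y_i-y_i^2-\nu_i)\le1$. By Markov's inequality, except with probability $e^{-L}=(\delta/2n)^5$,
$$\pm n(\hat x-\hat\mu)\le\frac1k\sum_{i\le n}(x_i-z)^2+kL.$$
There are at most $4n^2$ choices for each $n$, so all these inequalities hold together with probability at least $1-\delta$.

Choose $z$ within $1/n$ of $\hat x$, so that $\sum_{i\le n}(x_i-z)^2\le n\hat\sigma^2+1$. Choose $k=\lfloor\sqrt{n\hat\sigma^2/L}\rfloor+2$. The right side is then at most $2\sqrt{n\hat\sigma^2L}+2L+\frac12\le\sqrt{n\hat\sigma^2\iota}+\iota$. ∎
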